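# Stable Failure of BFGS Methods on Strongly Monotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a continuously differentiable monotone complementarity problem, every stationary point of the Fischer–Burmeister merit function is a solution. It is shown that this does not make the limited memory BFGS method reliable, even for strongly monotone problems and random starting points. For every dimension $n\ge2$ and every Armijo parameter $\sigma<1/9$, a smooth strongly monotone problem is constructed on which the method fails from all but an arbitrarily small fraction of a ball around the solution. The result holds in exact arithmetic, with the identity as starting matrix and a strong Wolfe line search which tries the unit step first. It covers every memory $m\ge2$ and the full BFGS method. Under the same conditions, these methods fail from *every* starting point outside a bounded set on a smooth function which satisfies the Polyak–Łojasiewicz inequality and has a single stationary point.

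**Key words.** nonlinear complementarity problems, merit functions, BFGS method, limited memory methods, attracting cycles.

**AMS (MOS) subject classification.** 90C33, 90C53, 65K05.

**Abbreviated title.** Stable Failure of BFGS Methods.

## 1 Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the complementarity problem NCP($F$) asks for a vector $x$ with

$$x\ge0,\quad F(x)\ge0,\quad x^TF(x)=0. \tag{1}$$

Using a function of Fischer [6], Geiger and Kanzow [7] replace (1) by the unconstrained minimization of

$$\Psi(x):=\frac12\sum_{i=1}^n\Big(\sqrt{x_i^2+F_i(x)^2}-x_i-F_i(x)\Big)^2. \tag{2}$$

They prove that every stationary point of $\Psi$ solves (1) if $F\in C^1$ is monotone, and that $\Psi$ has compact level sets if $F$ is strongly monotone. The purpose is to hand the problem to standard optimization methods. Their choice is the limited memory BFGS method [10, 14], and they explain its success in their experiments by the absence of other stationary points.

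The classical convergence theorems for BFGS methods, however, assume convexity (Powell [16], Liu and Nocedal [10]), and $\Psi$ is in general nonconvex. For general smooth functions, counterexamples are known. Building on Powell [17], Dai [3] gives a planar one for Wolfe line searches with a small Armijo parameter. Mascarenhas [12, 13] treats exact line searches. Dai [4] constructs a polynomial in four variables on which BFGS fails with unit steps. Recently, Diao [5] has covered arbitrary strong Wolfe constants and arbitrary memory. For nonsmooth functions, see Asl and Overton [2] and Xie [19].

The smooth counterexamples prescribe a particular sequence of iterates and fit a function to it. To our knowledge, they leave two questions open. Can the methods fail on a function as benign as the merit function of a strongly monotone problem? And can they fail, on any smooth function, from a set of starting points of positive measure? If not, a random perturbation of the starting point would remove the difficulty.

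In this paper, we answer both questions affirmatively, for $n\ge2$, memory $2\le m\le\infty$ and Armijo parameter $\sigma<1/9$. This includes the parameters used in [7], namely $m=5$ or $7$, $\sigma=10^{-4}$ and $\rho=0.9$, together with their scaling. The unit step is accepted at every iteration, so the details of the line search play no role.

A cycle which collapses geometrically onto a subspace is a device taken from [17, 3, 12]. The new point is that such a cycle can be made attracting. Second derivatives of the objective function do not affect the cycle, but they act as feedback gains on its perturbations. We choose them so that the linearized return map vanishes, using the idea of nullification by output feedback of Artstein and Weiss [1].

The main results are stated in Section 2. The cycle is constructed in Section 3 and stabilized in Section 4. Section 5 shows that it attracts the actual iterates. In Section 6, it is embedded into a strongly monotone problem. Some final remarks are given in Section 7.

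## 2 The Nonconvergence Theorems

We use the Euclidean norm and write $a\cdot b$ for $a^Tb$. A function $F$ is strongly monotone with modulus $\mu>0$ if $(x-x')\cdot(F(x)-F(x'))\ge\mu\|x-x'\|^2$ for all $x,x'$. For an objective function $f$ and iterates $x^k$, let

$$g^k:=\nabla f(x^k),\qquad s^k:=x^{k+1}-x^k,\qquad y^k:=g^{k+1}-g^k,$$

$$\rho_k:=\frac1{y^k\cdot s^k},\qquad V_k:=I-\rho_ky^k(s^k)^T,\qquad \gamma_k:=\frac{y^k\cdot s^k}{\|y^k\|^2}.$$

**2.1 Algorithm.**

(S.0) Choose $x^0\in\mathbb R^n$, $m\in\{2,3,\dots,\infty\}$ and $0<\sigma<\rho<1$. Set $k:=0$.

(S.1) If $g^k=0$, stop.

(S.2) Choose $\omega_k\in\{1,\gamma_0,\dots,\gamma_{k-1}\}$. Obtain $H_k$ from $\omega_kI$ by the successive updates
$$H\mapsto V_j^THV_j+\rho_js^j(s^j)^T,\qquad j=\max\{0,k-m\},\dots,k-1.$$
Set $d^k:=-H_kg^k$.

(S.3) Find $t_k>0$ with
$$f(x^k+t_kd^k)\le f(x^k)+\sigma t_k\,g^k\cdot d^k,\qquad |\nabla f(x^k+t_kd^k)\cdot d^k|\le-\rho\,g^k\cdot d^k, \tag{3}$$
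taking $t_k=1$ whenever this value satisfies (3).

(S.4) Set $x^{k+1}:=x^k+t_kd^k$, increase $k$ by one and return to (S.1).

The choice $m=\infty$, $\omega_k=1$ is the BFGS method. Finite $m$ with $\omega_k=\gamma_{k-1}$ for $k\ge1$ is the scaled limited memory method used in [7]. In all cases $H_0=I$.

**2.2 Theorem.** *Let $n\ge2$ and $\sigma\in(0,1/9)$. There exist $p\in\mathbb R^n$, $R>0$ and a $C^\infty$ function $\Phi:\mathbb R^n\to\mathbb R^n$, strongly monotone with some modulus $\mu>0$ and equal to $x-p$ for $\|x\|\ge R$, with the following property. Apply Algorithm 2.1 to $f:=\frac12\|\Phi\|^2$ with any $2\le m\le\infty$, any $\rho\in(\sigma,1)$, any choice of the $\omega_k$ and any $x^0$ with $\|x^0\|\ge R$. Then:*

*(i) $t_k=1$ for all $k$.*

*(ii) The iterates are bounded and approach a finite cycle.*

*(iii) $f(x^k)\ge1$ and $\|\nabla f(x^k)\|\ge\mu$ for all $k$.*

Since $\|\Phi'(x)^T\Phi(x)\|\ge\mu\|\Phi(x)\|$, this function satisfies the Polyak–Łojasiewicz inequality

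$$\|\nabla f(x)\|^2\ge2\mu^2f(x)\qquad(x\in\mathbb R^n). \tag{4}$$

Its gradient is Lipschitz continuous, and its only stationary point is the zero of $\Phi$. Thus the gradient method with a small constant steplength converges linearly from every starting point [15].

**2.3 Theorem.** *Let $n\ge2$, $\sigma\in(0,1/9)$ and $\varepsilon\in(0,1)$. There exist $R'>0$ and a strongly monotone $C^\infty$ function $F$, affine outside a bounded set, such that (i)–(iii) hold for $f:=\Psi$ and some $\mu>0$, for all $m,\rho,\omega_k$ as in Theorem 2.2 and all $x^0$ with*

$$\varepsilon R'\le\|x^0-x^*\|\le R'.$$

*Here $x^*$ is the solution of NCP($F$). The modulus and the Lipschitz constant of $F$ can be taken independent of $\varepsilon$.*

In particular, a starting point drawn uniformly from this ball leads to failure with probability at least $1-\varepsilon^n$.

## 3 A Cycle in the Plane

In this section and the next, $x=(u,z)\in\mathbb R^2$ and

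$$f(u,z)=z\,c(u) \tag{5}$$

with a polynomial $c$ to be determined. Let $J(a_1,a_2):=(-a_2,a_1)$ and $a\wedge b:=Ja\cdot b$. In the plane,

$$V_k=\rho_k\,Js^k(Jy^k)^T,\qquad V_kV_{k+1}=\rho_k\rho_{k+1}\,(y^k\cdot s^{k+1})\,Js^k(Jy^{k+1})^T. \tag{6}$$

Because $m\ge2$, we can write

$$H_{k+2}=G_k+(V_kV_{k+1})^T\hat H_k(V_kV_{k+1}), \tag{7}$$

$$G_k:=\rho_kV_{k+1}^Ts^k(s^k)^TV_{k+1}+\rho_{k+1}s^{k+1}(s^{k+1})^T,$$

where $\hat H_k$ is the matrix in (S.2) before the last two updates. If $y^k\cdot s^{k+1}=0$, the second term in (7) vanishes, and with it all dependence on memory and scaling. We therefore first study the *two-pair recursion* $s^{k+2}=-G_kg^{k+2}$. By (6) and $G_ky^{k+1}=s^{k+1}$, it satisfies

$$y^{k+1}\cdot s^{k+2}+g^{k+2}\cdot s^{k+1}=0, \tag{8}$$

$$(s^{k+1}\wedge s^{k+2})(y^k\cdot s^k)(y^{k+1}\cdot s^{k+1})=(s^k\wedge s^{k+1})^2\,(g^{k+1}\wedge g^{k+2}). \tag{9}$$

These two linear equations determine $s^{k+2}$.

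Our cycle is generated by an auxiliary system with state $(\alpha,\beta,\nu)$ and control $\lambda\notin\{0,1\}$:

$$\alpha_{k+1}=\frac{\alpha_k-\beta_k}{\lambda_k\nu_k},\qquad \beta_{k+1}=1+(\lambda_k-1)\beta_k,\qquad \nu_{k+1}=\frac1{(\lambda_k-1)^2\nu_k}. \tag{10}$$

Fix $\sigma\in(0,1/9)$. A step of (10) is called *admissible* if

$$\alpha_k>0,\qquad \nu_k>0,\qquad \vartheta_k:=\alpha_k-\lambda_k(\alpha_k-\beta_k)>\sigma.$$

A *loop* is a finite sequence of admissible steps leading from the state $(\frac29,\frac13,\frac12)$ back to this state. Its *gain* is $\prod|\lambda_k|$.

**3.1 Lemma.** *(i) The single control $-1$ is a loop.*

*(ii) The controls $-\frac13,\frac15,-\frac15$ form a loop with gain $1/75$.*

*(iii) For every $\Gamma$ near $1$, there is a loop of four negative controls with gain $\Gamma$. These controls depend smoothly on $\Gamma$ and equal $-1$ for $\Gamma=1$.*

**Proof.** Part (i) is immediate, with $\vartheta=1/9$. Part (ii) follows from the table below.

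| $\alpha$ | $\beta$ | $\nu$ | $\lambda$ | $\vartheta$ |
|---|---|---|---|---|
| $2/9$ | $1/3$ | $1/2$ | $-1/3$ | $5/27$ |
| $2/3$ | $5/9$ | $9/8$ | $1/5$ | $29/45$ |
| $40/81$ | $5/9$ | $25/18$ | $-1/5$ | $13/27$ |
| $2/9$ | $1/3$ | $1/2$ | | |

For (iii), add a variable $l$ with $l_{k+1}=l_k+\log|\lambda_k|$, and write $\lambda_k=-1-\epsilon_k$. In the variables $(\alpha,\beta,\log\nu,l)$, the linearization at the loop (i) has system matrix and input vector

$$S=\begin{pmatrix}-2&2&-2/9&0\\0&-2&0&0\\0&0&-1&0\\0&0&0&1\end{pmatrix},\qquad b=\begin{pmatrix}-2/9\\-1/3\\-1\\1\end{pmatrix}.$$

The left eigenvectors of $S$ are the multiples of the last three unit vectors, and none is orthogonal to $b$. Hence $b,Sb,S^2b,S^3b$ are linearly independent, since otherwise their annihilator would contain a left eigenvector. These vectors are the derivatives of the state after four steps with respect to $\epsilon_3,\dots,\epsilon_0$. The inverse function theorem gives the controls, and admissibility follows by continuity. □

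Quantities belonging to the cycle are marked by a bar.

**3.2 Lemma.** *Let $M\ge2$ be an integer. There exist $N>M$, $q\in(0,1)$, points $\bar x^k=(\bar u_k,\bar z_k)$ with $\bar z_k\ne0$, and $N$-periodic sequences $c_k\ne0$ and $c_k'$ such that:*

*(i) $\bar u_{k+N}=\bar u_k$ and $\bar z_{k+N}=q\bar z_k$, and $\bar u_0,\dots,\bar u_{N-1}$ are distinct.*

*(ii) $\bar x^k=(k,(-\frac12)^k)$, $c_k=(-1)^k$ and $c_k'=-3c_k$ for $0\le k\le M$.*

*(iii) If $c(\bar u_k)=c_k$ and $c'(\bar u_k)=c_k'$ for all $k$, then $\{\bar x^k\}$ obeys the two-pair recursion for (5), and*

$$\bar g^k\cdot\bar s^k<0,\qquad \bar g^{k+1}\cdot\bar s^k=0=\bar y^k\cdot\bar s^{k+1},\qquad f(\bar x^{k+1})<f(\bar x^k)+\sigma\,\bar g^k\cdot\bar s^k. \tag{11}$$

**Proof.** First take any infinite concatenation of loops. Starting from $c_0=1$, $\delta_0=9/2$, $\Delta_0=1$ and $\bar u_0=0$, define

$$c_{k+1}=\lambda_kc_k,\qquad \delta_{k+1}=\lambda_k^2\nu_k\delta_k,\qquad \Delta_{k+1}=\lambda_k(\lambda_k-1)\nu_k\Delta_k,\qquad \bar u_{k+1}=\bar u_k+\Delta_k,$$

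$$\bar z_k=\frac{\alpha_k\delta_k}{c_k},\qquad c_k'=\frac{c_k(\beta_k-1)}{\alpha_k\Delta_k},\qquad \tau_k=\frac{\delta_k}{c_k\Delta_k}.$$

Then $\tau_{k+1}=\tau_k/(\lambda_k-1)$ and $\beta_{k+1}\tau_{k+1}=\beta_k\tau_k+\tau_{k+1}$. If $c$ is as in (iii), we obtain

$$\bar s^k=\Delta_k(1,-\beta_k\tau_k),\qquad \bar g^k=c_k((\beta_k-1)\tau_k,1),\qquad \bar g^{k+1}=c_{k+1}(\beta_k\tau_k,1).$$

It follows that

$$\bar g^k\cdot\bar s^k=-\delta_k,\qquad \bar g^{k+1}\cdot\bar s^k=0,\qquad \bar g^k\cdot\bar s^{k+1}=-\delta_{k+1},\qquad \bar g^{k+2}\cdot\bar s^k=\frac{\lambda_k\lambda_{k+1}\delta_k}{\lambda_k-1}.$$

Moreover, $f(\bar x^k)=\alpha_k\delta_k$ and $f(\bar x^k)-f(\bar x^{k+1})=\vartheta_k\delta_k$. This proves (11).

The vector $d:=-G_k\bar g^{k+2}$ is orthogonal to $\bar y^{k+1}$, hence parallel to $\bar s^{k+2}$. Also,

$$\bar g^{k+2}\cdot d=-(\bar g^{k+2}\cdot\bar s^k)^2/\delta_k=-\delta_{k+2}.$$

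Thus $d=\bar s^{k+2}$, and (iii) holds.

We now choose the loops. Let $P$ be the total number of steps in the following list, which is repeated periodically:

1. $M$ copies of loop (i) of Lemma 3.1;
2. loop (ii);
3. two loops (iii), with gains $\Gamma$ and $1/\Gamma$;
4. $j_0$ loops (iii), each with gain $75^{1/j_0}$, where $j_0$ is sufficiently large.

The first item gives (ii). The quantity $\Delta_k^2\nu_k/c_k^2$ is constant, the total gain of the list is one, and $\Delta_k$ changes sign only at the control $1/5$. Hence $\Delta_{k+P}=-\Delta_k$ and $c_{k+P}=\pm c_k$. With $N:=2P$, the sequences $\bar u_k,c_k,c_k'$ are $N$-periodic, and $\bar z_{k+N}=q\bar z_k$ with $q=\delta_N/\delta_0$. Since $\alpha_k\delta_k$ is positive and strictly decreasing, $q<1$.

It remains to make the $\bar u_k$ distinct. Between two changes of direction, they move monotonically in $P$ steps. The first step has length $1/25$, the next eight belong to item 3, and the last has length $2/9$. Let $\ell_i$ be the sum of the first $i$ lengths. The return journey has the same lengths in the same order. A coincidence therefore means that

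$$\ell_i+\ell_j=\ell_P\quad\text{for some }0<i\le j<P. \tag{12}$$

We have $\ell_9=\frac1{25}+\frac1{75}\big(L(\Gamma)+\Gamma L(1/\Gamma)\big)$, where $L$ is smooth and $L(1)=4$. At $\Gamma=1$, this has value $11/75$ and derivative $4/75$. If $i\le9$ and $\Gamma$ is near $1$, then $\ell_i<2/9\le\ell_P-\ell_j$, which excludes (12). If $i>9$, then $\ell_i+\ell_j-\ell_P$ equals $\ell_9$ plus a number independent of $\Gamma$. Hence all but finitely many $\Gamma$ near $1$ exclude (12). □

## 4 Stabilization of the Cycle

For the function (5), equations (8) and (9) are invariant under multiplication of all $z_k$ by a common nonzero factor. The two-pair recursion therefore induces a map $X_{k+1}=T(X_k)$ on the vectors

$$X_k:=(u_k,\ u_{k+1},\ u_{k+2},\ z_{k+1}/z_k,\ z_{k+2}/z_{k+1}). \tag{13}$$

The sequence $\bar X_k$ is an $N$-periodic orbit, and $T$ is smooth near it. The numbers $c''(\bar u_k)$ are still free.

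**4.1 Lemma.** *The integer $M$ and the polynomial $c$ in Lemma 3.2 can be chosen so that*

$$T'(\bar X_{N-1})\cdots T'(\bar X_0)=0.$$

**Proof.** We linearize along the points of Lemma 3.2 (ii), for the moment without an upper bound on $k$. Write $c''(k)=(-1)^k\kappa_k$, and let $(\xi_k,(-\frac12)^k\zeta_k)$ be the variation of $x^k$. Put $v_k:=\kappa_k\xi_k$ and $\eta_k:=\zeta_{k+1}-\zeta_k$. The variation of $X_k$ is described by $(\xi_k,\xi_{k+1},\xi_{k+2},\eta_k,\eta_{k+1})$.

We have $\bar s^k=(1,-\frac32(-\frac12)^k)$ and $\bar g^k=(-3\cdot2^{-k},(-1)^k)$. The variation of $g^k$ is

$$\big(2^{-k}(v_k-3\zeta_k),\ -3(-1)^k\xi_k\big).$$

Let $E$ denote the shift $(E\xi)_k=\xi_{k+1}$. Nine times the logarithmic variations of the factors in (9) are

$$\begin{aligned}
s^k\wedge s^{k+1}:&\quad (6E^2-3E-3)\xi+(E+2)^2\zeta,\\
g^k\wedge g^{k+1}:&\quad -(18E+9)\xi+(3E+6)\zeta-(E+2)v,\\
y^k\cdot s^k:&\quad -(6E+12)\xi+(10-E)\zeta+(E-2)v.
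\end{aligned}$$

Inserting these into (9), and differentiating (8) directly, we get

$$(6E^3-3E^2-6E-6)\xi+(E^2-E-2)\eta+(2E^2+E-2)v=0\qquad(k\ge0), \tag{14}$$

$$(6E^2-21E+15)\xi-2(E+8)\eta+4(E-1)v=0\qquad(k\ge1). \tag{15}$$

Elimination of $\eta$ yields

$$A(E)\xi+B(E)v=0\qquad(k\ge1), \tag{16}$$

$$A(E):=9(2E^4+7E^3-4E^2-9E-14),\qquad B(E):=2(E+2)^2(4E-3).$$

These polynomials are coprime, because $A(-2)$ and $A(3/4)$ are negative. The polynomials $E+8$ and $E^2-E-2$ are also coprime. So if $\xi$, and hence $v$, vanishes from some index on, then so does $\eta$.

We claim the following. Given one initial variation and $\kappa_0,\dots,\kappa_{j-1}$ with $j\ge3$, finitely many further $\kappa_k$ can be chosen so that this variation becomes zero.

Provisionally set $\kappa_k=0$ for $k\ge j$. If $\xi$ vanishes eventually, the claim holds. Otherwise choose $l\ge j+3$ with $\xi_l\ne0$. On the indices $k\ge j$ we have $A(E)\xi=0$, and $B(E)$ is invertible on the solution space of this recurrence. Thus $\xi=B(E)\chi$ with $A(E)\chi=0$.

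Let $\tilde\chi_k=\chi_k$ for $j\le k\le l+3$, let $\tilde\chi_{l+4},\dots,\tilde\chi_{l+7}$ be free, and let $\tilde\chi_k=0$ for $k\ge l+8$. The sequences

$$\tilde\xi:=B(E)\tilde\chi,\qquad \tilde v:=-A(E)\tilde\chi$$

satisfy (16) for $k\ge j$ and vanish for $k\ge l+8$. Furthermore, $\tilde\xi_k=\xi_k$ for $j\le k\le l$, and $\tilde v_k=0$ for $j\le k<l$.

The leading and constant coefficients of $B$ are nonzero. Hence each of $\tilde\xi_{l+1},\dots,\tilde\xi_{l+7}$ is a nonconstant affine function of the free values. Choose these values so that none of the seven numbers vanishes, and redefine

$$\kappa_k:=\tilde v_k/\tilde\xi_k\qquad(l\le k\le l+7).$$

Equation (16) determines $\xi_{k+4}$ from earlier terms, so the resulting variation is $\tilde\xi$. This proves the claim.

A variation of $X_k$ which is zero stays zero for all later choices of the $\kappa_k$. Start with $\kappa_0=\kappa_1=\kappa_2=0$, and apply the claim successively to five basis vectors. We obtain an index $k_0$ at which every variation of $X_{k_0}$ is zero. Take $M:=k_0+2$. Since $\bar u_0,\dots,\bar u_{N-1}$ are distinct, Hermite interpolation provides $c$ with the required values and derivatives. □

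The two-pair recursion and (11) are invariant under linear changes of variables. From now on we use $\sqrt3\,u$ and $\sqrt{2/3}\,z$ as coordinates, keeping the names $u,z,c$. The form (5), Lemma 3.2 (i), (iii) and Lemma 4.1 are preserved. In these coordinates,

$$\bar s^0=-\bar g^0=\big(\sqrt3,-\sqrt{3/2}\big),\qquad \bar g^1=\big(-\tfrac12\sqrt3,-\sqrt{3/2}\big),\qquad \bar s^1=-\bar g^1+\tfrac12\bar s^0=-\bar V_0^T\bar g^1. \tag{17}$$

## 5 Attraction Properties

We return to dimension $n\ge2$ and write $x=(u,z,w)$ with $w\in\mathbb R^{n-2}$. The plane is identified with $\{w=0\}$, and $\Pi$ is the orthogonal projection onto it.

Choose $r>0$ so that the intervals $[\bar u_k-2r,\bar u_k+2r]$, $0\le k<N$, contain no zero of $c$ and have mutual distances at least $r$. Let

$$D_k:=\{x:\ |u-\bar u_k|<r,\ \ 0<z/\bar z_k<3,\ \ \|w\|<1\}.$$

Note that $D_{k+N}\subseteq D_k$. By the *unit step iteration* we mean Algorithm 2.1 with $t_k:=1$ in place of (S.3).

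**5.1 Theorem.** *There is a neighbourhood $\mathcal N$ of $(\bar x^0,\bar x^1,\bar x^2)$ with the following property. Let $f(x)-z\,c(u)$ be constant on $\bigcup_kD_k$. Suppose that the unit step iteration, with any $m\ge2$ and any $\omega_k$, has produced three consecutive iterates, renumbered as $x^0,x^1,x^2$, with $(x^0,x^1,x^2)\in\mathcal N$. Suppose also that at most two steps precede $x^0$, and that these satisfy*

$$\|V_j\|\le2,\qquad 0<\rho_j\|s^j\|^2\le2. \tag{18}$$

*Then $x^k\in D_k$ for all $k\ge0$, every step $s^k$ with $k\ge0$ satisfies (3) for all $\rho>\sigma$, and each subsequence $\{x^{j+lN}\}_{l\ge0}$ converges.*

**Proof.** Put $h_k:=q^{k/N}$, so that $|\bar z_k|/h_k$ is bounded above and away from zero. Let $e_k:=\|X_k-\bar X_k\|$. Let $L_k:\mathbb R^2\to\mathbb R^{n-2}$ be the affine map whose graph contains $x^k,x^{k+1},x^{k+2}$. We measure $L_k$ by its supremum norm on a fixed disc containing all $\Pi D_j$.

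For a small $\epsilon>0$, define $\mathcal N$ by $e_0<\epsilon^2$, $|z_0/\bar z_0-1|<\epsilon$ and $\|L_0\|<\epsilon$. We prove by induction that

$$e_k\le\epsilon h_k^{13},\qquad \|L_k\|\le\tfrac12. \tag{19}$$

Below, $C$ denotes constants independent of $k$, $\epsilon$, $m$ and the $\omega_j$.

Assume (19) up to index $k$. The errors in the ratios $z_{j+1}/z_j$ have sum at most $C\epsilon$. Hence $z_j/\bar z_j\in[\frac12,2]$ and $x^j\in D_j$ for $0\le j\le k+2$. In particular, the corresponding gradients lie in the plane.

Each scalar product in (11), each difference of function values there, and $\Pi s^j\wedge\Pi s^{j+1}$ is $z_j$ times a smooth function of $X_j$. The same holds for $y^{j+1}\cdot s^{j+1}$. By (11), consecutive steps of the cycle are linearly independent. For small $\epsilon$, the steps $s^0,\dots,s^k$ therefore satisfy (3), even with $\rho=\sigma$, and

$$y^j\cdot s^j\ge h_j/C\quad(0\le j\le k+1),$$

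$$|y^j\cdot s^{j+1}|\le Ch_je_j,\qquad |\Pi s^j\wedge\Pi s^{j+1}|\ge h_j/C\quad(0\le j\le k). \tag{20}$$

We first bound the matrix $\hat H_k$ in (7). For $j\le k+1$, the numbers $\|V_j\|$ and $\rho_j\|s^j\|^2$ are at most $C/h_k$, and so is $\gamma_j\le\rho_j\|s^j\|^2$. For $j\ge0$, the matrix $V_j$ leaves the plane invariant, and (6) applies to its restriction. Thus

$$\|V_jV_{j+1}\Pi\|\le Ce_j/h_j\le1\qquad(0\le j\le k). \tag{21}$$

Grouping factors in pairs gives $\|V_i\cdots V_j\Pi\|\le C/h_k$ for $0\le i\le j\le k+1$. Now

$$V_i\cdots V_j=I+\sum_{l=i}^jV_i\cdots V_{l-1}(V_l-I),$$

and $V_l-I$ has its range in the plane. Hence $\|V_i\cdots V_j\|\le C(k+2)h_k^{-2}\le Ch_k^{-3}$. By (18), this remains true if the preceding steps are included. Expanding the updates in (S.2), we obtain

$$\|\hat H_k\|\le C(k+3)h_k^{-7}\le Ch_k^{-8}.$$

Consequently, (7) and (21) give

$$s^{k+2}=-G_kg^{k+2}+r^k,\qquad \|r^k\|\le Ce_kh_k^{-11},\qquad \|\Pi r^k\|\le Ce_k^2h_k^{-10}. \tag{22}$$

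The vector $-G_kg^{k+2}$ is a linear combination of $s^k$ and $s^{k+1}$. Its projection is the step of the planar two-pair recursion. Passing to the variables (13) costs a factor $C/h_k$, so Taylor's theorem yields

$$\|X_{k+1}-\bar X_{k+1}-T'(\bar X_k)(X_k-\bar X_k)\|\le Ce_k^2h_k^{-11}\le C\epsilon^2h_k^{15}.$$

The same estimate holds at the earlier indices. By Lemma 4.1, any $2N$ consecutive matrices $T'(\bar X_j)$ have product zero. Therefore only the last $2N$ remainders contribute to $e_{k+1}$, and $e_0$ contributes only if $k+1<2N$. Thus

$$e_{k+1}\le C\epsilon^2h_{k+1}^{13}\le\epsilon h_{k+1}^{13}$$

for small $\epsilon$. In particular, the last bound in (20) also holds for $j=k+1$, and $L_{k+1}$ is well defined.

The map $L_{k+1}-L_k$ vanishes at $\Pi x^{k+1}$ and $\Pi x^{k+2}$. By (22), its value at $\Pi x^{k+3}$ has norm at most $C\|r^k\|$. These three points span a triangle of area at least $h_k/C$. Hence

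$$\|L_{k+1}-L_k\|\le C\|r^k\|/h_k\le C\epsilon h_k.$$

Summation gives $\|L_{k+1}\|\le C\epsilon\le\frac12$, which completes the induction.

Finally, $u_k-\bar u_k\to0$, $z_k\to0$, and $\{L_k\}$ converges. This proves the last assertion. □

## 6 Construction of the Monotone Problems

We use Kirszbraun's theorem [8]: a Lipschitz map from a subset of $\mathbb R^n$ into $\mathbb R^n$ extends to $\mathbb R^n$ with the same Lipschitz constant.

**6.1 Lemma.** *Let $\Phi_0$ be $C^\infty$, Lipschitz continuous and strongly monotone on an open set $U\subseteq\mathbb R^n$. Let $U'\subseteq U$ have positive distance from the complement of $U$. Then there is a $C^\infty$, Lipschitz continuous and strongly monotone function $\Phi$ on $\mathbb R^n$ with $\Phi=\Phi_0$ on $U'$.*

**Proof.** For small $\tau>0$, the map $S:=I-\tau\Phi_0$ has a Lipschitz constant $\theta<1$ on $U$. Extend it by Kirszbraun's theorem, and let $S_\epsilon$ be a mollification of radius $\epsilon$. Take a smooth $\chi:\mathbb R^n\to[0,1]$ with bounded gradient and support in $U$, equal to one on $U'$. Then $\tilde S:=\chi S+(1-\chi)S_\epsilon$ is smooth, and

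$$\|\tilde S'\|\le\theta+\epsilon\sup\|\nabla\chi\|<1$$

for small $\epsilon$. Put $\Phi:=(I-\tilde S)/\tau$. □

**Proof of Theorem 2.2.** We prescribe $\Phi$ near the cycle, near a distant point $p$, and near infinity.

Let $\iota_k$ be the sign of $c(\bar u_k)$. It is also the sign of $\bar z_k$, since $\bar z_kc(\bar u_k)>0$. For large $K\ge2$ and $0\le k<N$, define

$$U_k:=\Big\{x:\ |u-\bar u_k|<2r,\ \ -\frac{r^2}{12K}<\iota_kz<4|\bar z_k|,\ \ \|w\|<2\Big\},$$

$$\Phi_0(x):=\Big(u,\ \ \iota_k\sqrt{K^2-u^2-\|w\|^2+2z\,c(u)},\ \ w\Big)\qquad(x\in U_k).$$

On these sets,

$$\tfrac12\|\Phi_0(x)\|^2=\tfrac12K^2+z\,c(u). \tag{23}$$

The $z$-derivative of the second component is at least a positive constant times $1/K$, and its other derivatives are $O(1/K)$. For large $K$, the Jacobian is therefore uniformly positive definite on each convex set $U_k$.

Now let $x\in U_i$ and $x'\in U_j$ with $i\ne j$. The first component contributes at least $r^2$ to $(x-x')\cdot(\Phi_0(x)-\Phi_0(x'))$, and the $w$-components contribute a nonnegative amount. If $\iota_i=\iota_j$, the second component contributes $O(1/K)$. If $\iota_i=1=-\iota_j$, the second components differ by a number in $(0,3K)$, while $z-z'>-r^2/(6K)$. In both cases the total is at least $r^2/2$. Hence $\Phi_0$ is strongly monotone and Lipschitz continuous on the bounded set $\bigcup_kU_k$. We fix $K$.

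Let $a:=\bar g^1/\|\bar g^1\|$ and $p:=\bar x^0+R_1a$. Define

$$\Phi_0(x):=x-\bar x^0\quad(\|x-p\|<2),\qquad \Phi_0(x):=x-p\quad(\|x\|>R_2).$$

Choose first $R_1$ and then $R_2$ large. For points $x,x'$ in different ones of the three regions, we then have

$$\|(\Phi_0(x)-x)-(\Phi_0(x')-x')\|\le\tfrac12\|x-x'\|.$$

Thus $\Phi_0$ is strongly monotone and Lipschitz continuous on the union of the regions. Lemma 6.1 gives a function $\Phi$ which agrees with $\Phi_0$ on all $D_k$, for $\|x-p\|<1$, and for $\|x\|>2R_2$.

We follow the first four steps of the unit step iteration for $f=\frac12\|\Phi\|^2$. All limits below are uniform in the direction of $x^0$, in $m$ and in the choice of the $\omega_k$.

If $\|x^0\|>2R_2$, then $g^0=x^0-p$. Hence $x^1=p$, $g^1=R_1a$ and $y^0=s^0+R_1a$. Put $b:=s^0/\|s^0\|$, and let $\|x^0\|\to\infty$ with $R_1$ fixed. Then

$$\gamma_0\to1,\qquad V_0-(I-bb^T)\to0,\qquad \rho_0s^0(s^0)^T-bb^T\to0.$$

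Therefore $H_1\to I$, $x^2\to\bar x^0$, $s^1\to-R_1a$ and $y^1\to\bar g^0-R_1a$.

Next, let $R_1\to\infty$. In this iterated limit,

$$\gamma_1\to1,\qquad V_1\to I-aa^T,\qquad \rho_1s^1(s^1)^T\to aa^T.$$

Thus $H_2\to I$, and (17) gives $x^3\to\bar x^1$. It follows that $V_2\to\bar V_0$, $s^2\cdot g^3\to0$ and $V_2g^3\to\bar g^1$. Since $\bar g^1$ is parallel to $a$, we have $V_1V_2g^3\to0$. The matrix $\hat H_1$ in (7) stays bounded, so

$$H_3g^3\to\bar V_0^Taa^T\bar g^1=\bar V_0^T\bar g^1=-\bar s^1.$$

Hence $x^4\to\bar x^2$. For $k=0,1$, we also have

$$\frac{f(x^k)-f(x^{k+1})}{-g^k\cdot s^k}\to\frac12,\qquad \frac{g^{k+1}\cdot s^k}{g^k\cdot s^k}\to0.$$

These calculations use only the prescribed values of $\Phi_0$. We can therefore fix $R_1$, then $R_2$ and $\Phi$, and finally $R>2R_2$, so that the following holds whenever $\|x^0\|\ge R$: the first two steps satisfy (3) and (18), and $(x^2,x^3,x^4)\in\mathcal N$.

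By Theorem 5.1, all unit steps satisfy (3). Algorithm 2.1 thus coincides with the unit step iteration, and (i) and (ii) follow. The values $f(x^k)$ decrease to $K^2/2\ge1$ by (23). Together with (4), this gives (iii). □

**Proof of Theorem 2.3.** Take $\Phi$ from Theorem 2.2, and translate the variables so that $\Phi(0)=0$. The preceding proof shows that all iterates with $k\ge1$ lie in a fixed bounded set. After enlarging $R$, we may assume that (i)–(iii) hold for $\|x^0\|\ge R$ and that $\|x^k\|<R$ for $k\ge1$. Put $R':=R/\varepsilon$.

Let $\chi$ be smooth with compact support and equal to one for $\|x\|\le R'+1$. For large $\Lambda>0$, let $x^*:=(\Lambda,\dots,\Lambda)^T$, $\phi(x):=\Phi(x-x^*)$ and

$$F_i(x):=\phi_i(x)+\chi(x-x^*)\,\frac{\phi_i(x)^2}{2(x_i-\phi_i(x))},$$

where the last term is zero outside the support of $\chi(\cdot-x^*)$. On this support, $x_i-\phi_i(x)=\Lambda+O(1)$. Hence the last term is smooth, and its gradient is $O(1/\Lambda)$.

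For large $\Lambda$, the function $F$ is therefore strongly monotone with modulus $\mu/2$, and its Lipschitz constant is at most twice that of $\Phi$. It is affine outside a bounded set. Since $x^*>0$ and $F(x^*)=0$, the point $x^*$ is the unique solution of NCP($F$).

For $\|x-x^*\|\le R'+1$, we have $x_i+F_i-\phi_i>0$ and

$$(x_i+F_i-\phi_i)^2-x_i^2-F_i^2=2F_i(x_i-\phi_i)-2x_i\phi_i+\phi_i^2=0.$$

Thus $\sqrt{x_i^2+F_i^2}-x_i-F_i=-\phi_i$, and $\Psi(x)=\frac12\|\Phi(x-x^*)\|^2$ on this ball. For $\varepsilon R'\le\|x^0-x^*\|\le R'$, the iterates for $\Psi$ are consequently translates of those in Theorem 2.2. □

## 7 Final Remarks

The function $F$ of Theorem 2.3 is strongly monotone and has a Lipschitz continuous Jacobian. Hence the stationarity and level set theorems of [7] apply, and so does the convergence theorem for the derivative-free method proposed there. These properties do not give convergence of the unmodified BFGS methods, not even from almost every starting point. A guarantee for the whole class requires a change in the method, such as the safeguards of Li and Fukushima [9] or Mannel [11].

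Our results concern exact arithmetic. The failure is stable under perturbations of the starting point; we do not claim stability under perturbations of $F$. The ratio of the Lipschitz constant of $F$ to its modulus is finite, but has not been estimated. The construction does not cover $m=1$ or $\sigma\ge1/9$, where the counterexamples of [5] for general smooth functions do apply. Whether stable failure on strongly monotone problems occurs in these cases remains open.
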